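# UNSOLVABILITY OF THE CONTINUOUS ASSIGNMENT PROBLEM WITH POLYNOMIAL KERNEL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $F(x,y)$, the *kernel*, be a polynomial with rational coefficients. Call a measure on the unit square a *plan* if both its marginals are Lebesgue measure $\lambda$. The continuous assignment problem asks for *a plan $\mu$ with greatest $\int F\,d\mu$*. The maximum $V(F)$ exists by compactness. This is Kantorovich's transport problem [1] on an interval. Motzkin [2, Sec. 6] proposed approaching it through limits of doubly stochastic matrices, in the hope of finding piecewise continuous maximizing functions.

For the value, the proposal works. A doubly stochastic matrix $(p_{ij})$ of order $n$ gives a plan by spreading the mass $p_{ij}/n$ evenly over the cell $(i,j)$ of the square. If $|F_x|+|F_y|\le L$ on the square, then, by Birkhoff's theorem [3],

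$$\Big|V(F)-\frac1n\max_p\sum_i F\Big(\frac in,\frac{p_i}n\Big)\Big|\le \frac Ln, \tag{1}$$

where $p$ ranges over the permutations. Every weak limit of maximizing matrices is therefore an optimal plan.

We prove that for the solution itself no general method works. Already for kernels of one fixed degree, no algorithm comes within a certain fixed distance of an optimal plan. Nor can an algorithm decide whether $V(F)=0$, whether the optimal plan is unique, or whether some optimal plan has finitely many pieces. When the degree is unrestricted, computing $V(F)$ to a prescribed number of digits is PSPACE-hard.

The positive theory rests on hypotheses about $F$. For $F_{xy}>0$ the identity is optimal [4]. Where $F_{xy}\ne0$, optimal plans lie locally on Lipschitz curves [5]. McCann and Rifford [6] relate uniqueness to a multivalued dynamical system determined by $F$. Known negative results let the dimension grow [7], or take real data given only by approximations [8]. Here the dimension is one and the data are exact. I know of no earlier undecidability theorem in this setting.

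Computation has been imitated by maps of the plane [9], and by piecewise maps of the line built from powers and roots [10]. We use the latter idea. However, those imitations follow the orbit of one point, which a plan does not see. The main work is to make a set of positive measure compute without giving false answers, and without losing density. The passage from flows to plans adapts Orden's transshipment device [11], and running a computation forward and then backward is borrowed from Bennett [12].

The remaining sections are:

Unsolvable questions
Networks and kernels
A network that computes
Four ways of closing the network
Approximation of the value
Related problems

The notions and cited theorems from logic are collected at the end.

**2. Unsolvable questions.** The *distribution function* of a plan is $\mu([0,x]\times[0,y])$. The *distance* between two plans is the greatest absolute difference of their distribution functions. It metrizes weak convergence.

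By a *family* we mean a sequence $F_k(x,y)=F(x,y,2^{-k})$, $k=1,2,\dots$, where $F$ is one polynomial in three variables with rational coefficients. The kernels of a family have bounded degree.

THEOREM 1. *There are a family with $V(F_k)=0$ for all $k$, and a number $\epsilon>0$, with the following property. No algorithm produces, for every $k$, a rational doubly stochastic matrix whose plan is within distance $\epsilon$ of some optimal plan for $F_k$. The order of the matrix is unrestricted.*

THEOREM 2. *There is a family with $F_k\le0$ for which the set of $k$ with $V(F_k)=0$ is undecidable.*

THEOREM 3. *There is a family for which the identity is optimal for every $k$, while the set of $k$ for which it is the only optimal plan is undecidable.*

THEOREM 4. *There is a family for which it is undecidable which of the following holds, although for each $k$ exactly one does:*

(i) *some optimal plan lies on an algebraic curve and has a semialgebraic distribution function;*

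(ii) *the support of every optimal plan has infinitely many connected components.*

By Theorem 1, although the maximizing matrices in (1) approach the set of optimal plans, no computable choice of $n=n(k)$ always brings them within $\epsilon$ of it.

Theorem 2 says that one cannot decide whether a real algebraic curve carries a plan. The corresponding question for matrices is settled by the criterion of [2, Theorem 1]. That criterion extends to measures [13], but it cannot be made effective even for algebraic curves.

COROLLARY. *There is a dimension $D$ for which the following are undecidable. Given polynomial curves $\varphi,\psi:[0,1]\to\mathbb R^D$ with rational coefficients, consider transport from $\varphi_*\lambda$ to $\psi_*\lambda$ at the cost of squared Euclidean distance. Is the least cost a given rational number? Is the optimal coupling unique?*

To deduce this, write $F_k=\sum_{i=0}^d x^ig_i(y)$ and put $\varphi=(1,x,\dots,x^d,0)$, $\psi=(g_0,\dots,g_d,y)$. Both curves are injective, so couplings correspond to plans. The cost of $\mu$ is $\int|\varphi|^2+\int|\psi|^2-2\int F_k\,d\mu$, and Theorems 2 and 3 apply.

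**3. Networks and kernels.** A *network* has finitely many nodes and arcs. A *node* $v$ is a copy of the real line with a rational *capacity* $c_v>0$. An *arc* from $v$ to $w$ is a compact set of pairs $(x,y)$, with $x$ in $v$ and $y$ in $w$.

A *flow* puts a finite nonnegative measure on every arc, subject to two conditions at each node $v$. First, the second marginals of the entering arcs and the first marginals of the leaving arcs have the same sum. Second, this sum, the *load* of $v$, is at most $c_v\lambda$.

The network may have a *source* and a *sink*, of equal capacity $c$. No arc enters the source or leaves the sink. In place of the conditions above, the measure leaving the source and the measure entering the sink must both be $c\lambda_I$. Here $I\subset[0,2]$ is a rational interval and $\lambda_I$ is the restriction of $\lambda$ to $I$.

An arc is *elementary* if it has the form

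$$\{(P(\zeta),Q(\zeta)):0\le\zeta\le2\}\cap(J\times J'),$$

where $J,J'\subset[0,2]$ are closed rational intervals and $P,Q$ are rational polynomials strictly increasing on $[0,2]$. The reverse of an elementary arc is elementary.

LEMMA 1. *For a network with elementary arcs there are a kernel $F\le0$, not identically zero, rationals $\delta>0$ and $\delta'\ge0$, and rational affine maps $\ell_v$ of slope $\delta c_v$, such that:*

(i) *Every plan carried by $\{F=0\}$ determines a flow, and every flow arises in this way.*

(ii) *The set $\{F=0\}$ consists of the line $x=y+\delta'$ and a compact set disjoint from it. For a node $v$ other than source and sink, the square $x,\,y+\delta'\in\ell_v([0,2])$ lies in the unit square and meets only the line. There a plan as in* (i) *has density $1-f(\ell_v^{-1}x)/c_v$ with respect to $dx$, where $f$ is the density of the load of $v$.*

(iii) *If there is no source, then $\delta'=0$, and the zero flow arises only from the identity.*

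*If a bounded parameter $t$ occurs as an additive constant in some of the $P,Q$, then $F$ can be taken polynomial in $x,y,t$, with $\delta,\delta',\ell_v$ independent of $t$.*

Thus $V(F)=0$ if and only if a flow exists, and then the optimal plans are those in (i). The difficulty in the proof is that a polynomial vanishing on an arc also vanishes on its algebraic continuation. We first replace the arcs by entire real algebraic curves whose unwanted parts can carry no mass.

(*a*) Insert into every arc a node with coordinate $\zeta$. Any capacity exceeding $c_v\max_{[0,2]}P'$, where $v$ is the tail of the arc, leaves the flows unchanged. With new notation, every arc is now

$$\{P(x)=Q(y)\}\cap([a,b]\times[a',b']),$$

where one of $P,Q$ is the identity.

(*b*) A *link* with polynomials $P,Q$, center $c$ and radius $\rho$ leads from a node with coordinate $x$, through a new node with coordinate $u$, to a node with coordinate $y$. Its two arcs are the entire real curves

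$$(P(x)-c)^2+u^2=\rho^2,\qquad (Q(y)-c)^2+u^2=\rho^2 .$$

Both are compact. The link joins $x$ to $y$ exactly when $|P(x)-c|=|Q(y)-c|\le\rho$.

For a given arc choose an integer $M$ with $|P|,|Q|\le M-1$ on $[0,2]$. Its *main link* has polynomials $P,Q$, center $-M$ and radius $2M$. Choose an integer $N\ge3$ with $|x|,|y|<N$ on the two curves of this link. We also need two links in which both polynomials are the identity.

The *upper gate at $b$* has center $-N$ and radius $N+b$. It admits only points $x\le b$, and sends them to $x$ or $-2N-x$.

The *lower gate at $a$* has center $N$ and radius $N-a$. It admits and delivers only points $\ge a$, and sends $x$ to $x$ or $2N-x$.

Replace the arc by a chain of five links, with new nodes between them:

upper gate at $b$; lower gate at $a$; main link; upper gate at $b'$; lower gate at $a'$.

A *thread* is a sequence $x_0,\dots,x_5$ joined successively by these links. We claim that a thread with $x_0,x_5\in[0,2]$ has $(x_0,x_5)$ on the original arc.

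Indeed, $x_1\ge0$ gives $x_1=x_0\in[a,b]$, and $|x_2|<N$ gives $x_2=x_1$. Next, $|x_3|<N$ and $x_4\ge0$ give $x_4=x_3\in[a',b']$, and $x_5\le2$ gives $x_5=x_4$. Finally $P(x_2)+M$ and $Q(x_3)+M$ are both positive, so they are equal. This proves the claim.

Take a flow in the enlarged network. The measures along a chain have matching marginals, so they can be glued into a measure on threads. At an old node all mass arrives in $[0,\infty)$ and leaves from $(-\infty,2]$. Hence almost every thread has its ends in $[0,2]$, and by the claim we obtain a flow in the original network with the same loads.

Conversely, lift a flow of the original network by using these threads with $u\ge0$ in every link. In each link, $u$ is a monotone function of whichever of $x,y$ has the identity as its polynomial, with derivative at least $1/\rho$ in absolute value. The loads of the new nodes thus have densities bounded independently of the flow. Give these nodes capacities above that bound.

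(*c*) Choose $T\ge2$ so that all the curves lie in $[-T,T]^2$. Put $\delta'=\delta c|I|$, where $c$ is the capacity of the source, or $\delta'=0$ if there is no source. For small $\delta$ we can choose the $\ell_v$ so that the intervals $\ell_v([-T,T])$ are disjoint and placed as follows. The copies of $I$ in the source and sink go onto $[0,\delta']$ and $[1,1+\delta']$. The intervals of all other nodes lie in $(\delta',1)$.

Use the maps $\ell_v$ to write the curves as $C_j(X,Y)=0$, and put

$$F(x,y)=-\Big((X-Y)\prod_jC_j(X,Y)\Big)^2,\qquad X=x,\quad Y=y+\delta'.$$

Each curve joins different nodes, so it misses the line $X=Y$. A plan on $\{F=0\}$ is therefore the sum of a part $\nu$ on the curves and a part on this line. The latter is given by a measure $\iota\le\lambda$ on $[\delta',1]$. The marginals of $\nu$ are

$$\lambda_{[0,1]}-\iota\quad\text{and}\quad\lambda_{[\delta',1+\delta']}-\iota .$$

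Such an $\iota$ exists precisely when $\nu/\delta$, in the coordinates of the nodes, is a flow in the enlarged network. This proves (i)–(iii). All the constants can be chosen uniformly in a bounded $t$. Q.E.D.

**4. A network that computes.**

(*a*) *The machine.* Fix the machine described in Sec. 8(2). It has finitely many states, including an initial state $q_0$ and two halting states $h_0,h_1$. It holds one positive integer $m$. In a nonhalting state $q$ it makes the step

$$(q,m)\mapsto(\operatorname{next}(q,\,m\bmod6),\;r_qm),\qquad r_q\in\{\tfrac73,\tfrac72,7,14,21\}.$$

From every positive integer $m_0$ it has a run $(q_i,m_i)$ in which all $m_i$ are integers. The inputs leading to $h_0$ cannot be computably separated from those leading to $h_1$.

For $r=r_q$ write

$$\kappa=\frac r{r-1},\qquad s(z)=z+\kappa z^r .$$

Then $1<\kappa<2$. For $0\le z\le1$ we have $z\le s(z)\le z(1+2z)$ and $1\le s'(z)\le1+23z$.

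The number $m$ will be represented by $z=2^{-m}$. Doubling $s(z)$ until it reaches $1$ reveals $m$ modulo $6$, and the small second term of $s$ preserves a copy of $m$. But a point near $2^{-m}$ could later land near the representative of another integer and give a false answer. We prevent this by admitting only errors close to $\pi$ times a power of $2$.

(*b*) *The constants.* For integers $n$, and for $\kappa$ equal to $1$ or to one of the five values above, put

$$a(\kappa,n)=\kappa\log(1+2^n\pi/\kappa).$$

There is a $\gamma>0$ such that

$$a(\kappa,n)\ge\tfrac14\quad\text{implies}\quad\operatorname{dist}\big(a(\kappa,n),\,\mathbb Z\log2\big)>\gamma. \tag{2}$$

In fact, no $a(\kappa,n)$ is a multiple of $\log2$, because $\pi$ is transcendental. For $n\to-\infty$ these numbers tend to $0$. For $n\to+\infty$ we have $a(\kappa,n)/\log2=\kappa n+\kappa\log_2(\pi/\kappa)+o(1)$. Here the first term takes finitely many rational values modulo $1$, and the second is irrational. This proves (2).

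Fix a rational $\theta$ with $0<\theta\le\min(\gamma/56,10^{-3})$. Fix a closed rational interval $I\subset(0,\theta]$ of positive length, all of whose points are within a factor $e^\theta$ of one number $2^{-n}\pi$. Put

$$A=I\cup\tfrac12I\cup\tfrac14I\cup\cdots.$$

The union is disjoint, so $|A|=2|I|$. Fix an integer $m_*$ with $2^{-m_*}\le\theta/4$. The index $k$ will stand for the input $m_0=m_*+k$, and $t=2^{-m_0}$.

(*c*) *The network $H$.* Its nodes are a source $S$ with interval $I$; nodes $G,E,Z$; a node for every state; and nodes $(q,j)$, $j\in\mathbb Z/6$, for every nonhalting state $q$. The capacity of $S$ is $2$, that of $E$ is $1$, and every other capacity is $64$ times the number of states. The arcs are as follows, with $s$ and $\kappa$ those of $q$.

| From | To | Map | Domain |
|---|---|---|---|
| $S$ | $G$ | $x$ | $I$ |
| $G$ | $G$ | $x/2$ | $[0,\theta]$ |
| $G$ | $E$ | $x$ | $[0,\theta]$ |
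| $E$ | $q_0$ | $t+x$ | $[0,\theta]$ |
| $q$ | $(q,0)$ | $s(x)$ | $[0,2\theta]$ |
| $(q,j)$ | $(q,j+1)$ | $2x$ | $[0,1]$ |
| $(q,j)$ | $\operatorname{next}(q,j)$ | $((x-1)/\kappa)^\kappa$ | $[1,1+\theta]$ |
| $(q,j)$ | $Z$ | $x$ | $[1+\theta,2]$ |

These arcs are elementary because $r$ and $\kappa$ are rational. A sink will be supplied in Sec. 5.

Call $Z,h_0,h_1$ *terminal* nodes, and call the nonhalting $q$ and the $(q,j)$ *working* nodes. Assign the two common endpoints $1$ and $1+\theta$ to the next-to-last arc. Every point in the domain of an arc leaving $E$ or a working node then has a definite orbit.

An orbit proceeds in *rounds*. A round takes $z>0$ at the node $q$ to the point $2^js(z)\in[1,2)$, using $j$ doublings. The round is *passed* if this point is at most $1+\theta$; the orbit then continues at the next state, from a point of $[0,\theta]$. Otherwise the orbit ends at $Z$.

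LEMMA 2. *The orbit of every point $\Delta\in A$ of $E$ ends at a terminal node. It ends at $h_i$ only if the machine halts in $h_i$. If the machine does halt in $h_i$, then the orbits of all sufficiently small $\Delta\in A$ end there.*

LEMMA 3. *Carrying $\lambda_A$ along these orbits violates no capacity. The measure $\omega_i$ arriving at $h_i$ has density at most $1$. If the machine halts in $h_i$, this density exceeds $0.9$ on a set of positive measure; otherwise $\omega_i=0$.*

To prove Lemma 2, let $z_0=t+\Delta$, and let $z_i$ be the position after $i$ passed rounds. We show by induction that *if round $i$ is passed, it takes place in the state $q_i$ and uses exactly $m_i$ doublings*. Suppose that rounds $0,\dots,i-1$ have been passed in this way. The orbit is then at the node $q_i$. For $l\le i$ write

$$z_l=2^{-m_l}+\Delta_l=2^{-m_l}(1+\eta_l).$$

For $l<i$ we have $z_{l+1}=R_l(z_l)$, where

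$$R_l(z)=\Big(\frac{2^{m_l}s(z)-1}{\kappa}\Big)^{\kappa}$$

and $r,\kappa,s$ belong to $q_l$. On $[2^{-m_l},\infty)$ this function is increasing and convex. Since $(r-1)\kappa=r$, it takes $2^{-m_l}$ to $2^{-m_{l+1}}$. Direct calculation gives

$$1+\eta_{l+1}=\Big((1+\eta_l)^r+\frac{2^{m_{l+1}}\Delta_l}{\kappa}\Big)^\kappa, \tag{3}$$

$$R_l'(z)=\big(2^{m_{l+1}}R_l(z)\big)^{1/r}s'(z)\ge1. \tag{4}$$

Consequently

$$\Delta_l\le\Delta_{l+1}\le(1+\eta_{l+1})(1+23z_l)\Delta_l,\qquad \eta_{l+1}\ge2\eta_l .$$

Passing round $l$ implies $\eta_l\le\theta$. Hence $\sum_{l<i}\eta_l\le2\theta$ and $\sum_{l<i}z_l\le2(1+\theta)t\le\theta$. For $i\ge1$ it follows that

$$\Delta\le\Delta_{i-1}\le e^{25\theta}\Delta .$$

Now $2^{m_i}\Delta$ is within a factor $e^\theta$ of $2^n\pi$ for some integer $n$. For $l=i-1$, the two terms inside (3) are therefore within a factor $e^{26\theta}$ of $1$ and of $2^n\pi/\kappa$. Thus

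$$|\log(1+\eta_i)-a(\kappa,n)|\le52\theta. \tag{5}$$

For $i=0$ the same holds with $\kappa=1$.

Suppose that round $i$ is passed. As $z_i\le2\theta$, the number $\log z_i$ is within $4\theta$ of a multiple of $\log2$. So is $\log(1+\eta_i)$. By (2) and (5), $a(\kappa,n)<\frac14$. With $s$ now belonging to $q_i$, we obtain

$$0\le\log\big(2^{m_i}s(z_i)\big)<\tfrac14+56\theta<\log2 .$$

The round therefore uses $m_i$ doublings, and the induction is complete.

In particular, passing round $i$ requires $2^{m_i}\Delta\le\theta$. So every orbit from $A$ ends, and it can reach only states of the true run. The point $\Delta=0$ passes every round of that run with room to spare, since $1<2^{m_l}s(2^{-m_l})\le1+\theta/2$. If the run is finite, all small $\Delta$ do likewise by continuity. This proves Lemma 2.

For Lemma 3, consider the points of $A$ that pass $i\ge1$ rounds. On these, $z_i=R_{i-1}\circ\dots\circ R_0(t+\Delta)$. By (4), the image of Lebesgue measure has density at most $(2^{m_i}z)^{-1/21}$ for $z\ge2^{-m_i}$, and density zero elsewhere. The $m_i$ are distinct integers. Including $i=0$, the total density at any state node is therefore at most

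$$1+\sum_{n\ge0}2^{-n/21}<32 .$$

The map $s$ does not increase densities, and each doubling halves them. The density at $(q,j)$ is thus below $64$, and each state contributes less than $64$ to $Z$. The capacities are respected.

If the machine halts after $\tau$ steps, only $i=\tau$ contributes to the halting node, so the density there is at most $1$. At $\Delta=0$, by (4),

$$\frac{dz_\tau}{d\Delta}\le\prod_{l<\tau}(1+23\cdot2^{-m_l})\le e^{46t}<1.1 .$$

The bound $1.1$ persists for small $\Delta$. On the image of $2^{-n}I$, for large $n$, the density therefore exceeds $0.9$. Q.E.D.

Thus the mass that reports a long computation is very small, but its density is not.

(*d*) *Flows must follow the orbits.*

LEMMA 4. *Let a network contain $H$, possibly without $S$. Suppose that added arcs enter $H$ only at $G$, within $I$, and leave it only from $G$ or from terminal nodes. Then in every flow the load of $G$ is concentrated on $A$, and is zero if nothing enters $G$ from another node. The loads of the working and terminal nodes are obtained by carrying the load of $E$ along the orbits.*

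Let $\sigma$ be the measure entering $G$ from other nodes, $g$ the load of $G$, and $K$ the operation of halving. Then $g\le\sigma+K_*g$. Iteration shows that $g$ is concentrated on $A\cup[0,2^{-n}\theta]$ for every $n$, and on $[0,2^{-n}\theta]$ if $\sigma=0$. Since $g$ has no atoms, the first assertion follows.

We next show that almost no point passes infinitely many rounds. Let $S_n(q)\subset(0,2\theta]$ be the set of points at $q$ that pass $n$ rounds, and put

$$D_n=\max_q\ \sup_{u>0}\ \frac{|S_n(q)\cap[0,u]|}{u}.$$

If $z\in S_{n+1}(q)$ uses $j$ doublings, then, apart from one point, $2^js(z)=1+\kappa y^{1/\kappa}$, where $y\in S_n(\operatorname{next}(q,j))$ and $y\le y_0=(\theta/\kappa)^\kappa$. Because $y^{1/\kappa-1}$ decreases, the set of these values has measure at most

$$D_n\int_0^{y_0}y^{1/\kappa-1}\,dy=\theta D_n .$$

The corresponding $z$ have measure at most $2^{-j}\theta D_n$. If $z\le u$, then $2^{-j}\le s(z)\le2u$. Summing over these $j$ gives $D_{n+1}\le4\theta D_n$, so $D_n\to0$.

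Preimages of null sets under our maps are null. Hence almost every orbit eventually leaves the working nodes.

Let $w$ be the load of all the working nodes together, and $e$ the measure arriving from $E$. Let $\Pi$ move a measure one step along the orbits and discard what reaches a terminal node. The domains of arcs leaving a working node overlap only in null sets, so $w=e+\Pi w$. Therefore

$$w=e+\Pi e+\dots+\Pi^{n-1}e+\Pi^nw.$$

The last term has mass tending to zero, since $w$ is finite and absolutely continuous. Thus $w=\sum_n\Pi^ne$. Q.E.D.

Suppose that $S$ is present and no arc is added at $G$. Then $E$ receives the mass $2|I|=|A|$, on the set $A$, with density at most $1$. *The load of $E$ is forced to be $\lambda_A$.* This load is attainable: give $G$ the load $2\lambda_A$, and send half of it to $E$ and half around the loop. Continuing as in Lemma 3 gives what we call the *standard flow* in $H$.

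**5. Four ways of closing the network.** Let $H^*$ be a copy of $H$ with all arcs reversed. Its nodes are starred, and $S^*$ is the sink. After reversal of the whole network, Lemma 4 applies to $H^*$. We join $H$ to $H^*$ in four ways. An added arc is the identity on $[0,2]$ unless otherwise stated. In each case Lemma 1, with $t=2^{-m_*}2^{-k}$, gives a family $F_k$.

(*a*) *Proof of Theorem 2.* Add only the arc $Z\to Z^*$. If the machine does not halt, the standard flow followed by its reverse is a flow. If it halts in $h_i$, every flow must deliver $\omega_i\ne0$ to a node that no arc leaves, which is impossible. Hence $V(F_k)=0$ exactly when the machine does not halt. Q.E.D.

(*b*) *Proof of Theorem 1.* Add two nodes $L_1,L_2$ of capacity $1$, and the arcs

$$Z\to Z^*,\quad L_1\to L_2,\quad h_0\to L_1,\quad L_1\to h_0^*,\quad h_1\to L_2,\quad L_1\to h_1^*.$$

Add also two arcs from $L_2$ to $L_1$, namely $2x$ on $[0,\frac12]$ and $2x-1$ on $[\frac12,1]$. Together they form the doubling map $\Phi$.

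In every flow, both $h_i$ and $h_i^*$ have load $\omega_i$. Let $\omega$ be the load of $L_2$, and $\nu$ the measure passing from $L_1$ to $L_2$. Conservation at these two nodes reads

$$\Phi_*\omega+\omega_0=\nu+\omega_0+\omega_1,\qquad \omega=\nu+\omega_1 .$$

Hence $\Phi_*\omega=\omega$. The Fourier coefficients of $\omega$ satisfy $\hat\omega(n)=\hat\omega(2n)$ and tend to zero, so $\omega=\alpha\lambda_{[0,1]}$ for a constant $\alpha$. The remaining conditions are $\nu\ge0$ and the capacities of $L_1,L_2$. They amount to

$$\omega_1\le\alpha\lambda_{[0,1]}\le\lambda_{[0,1]}-\omega_0. \tag{6}$$

By Lemma 3 we can satisfy (6): take $\alpha=1$ if the machine halts in $h_1$, and $\alpha=0$ otherwise. So a flow always exists, and $V(F_k)=0$. By the same lemma, *every* flow has $\alpha\le0.1$ if the machine halts in $h_0$, and $\alpha\ge0.9$ if it halts in $h_1$.

Let $W$ be the square $x,\,y+\delta'\in\ell_{L_2}([0,1])$. It has rational corners and does not depend on $k$. By Lemma 1(ii), an optimal plan gives $W$ the mass $\delta(1-\alpha)$.

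Put $\epsilon=\delta/20$. Plans within distance $\epsilon$ of each other give a rectangle masses differing by at most $4\epsilon=0.2\delta$. A matrix as in the theorem would therefore give $W$ a mass of at least $0.7\delta$ in the case $h_0$, and at most $0.3\delta$ in the case $h_1$. This mass is a rational number that can be computed from the matrix. Comparing it with $\delta/2$ would separate the two sets of inputs, which is impossible. Q.E.D.

(*c*) *Proof of Theorem 3.* Delete $S$ and $S^*$. Add the arcs $h_i\to h_i^*$, and the identity on $I$ from $G^*$ to $G$. There is no source, so the identity is optimal. It is the only optimal plan if and only if the zero flow is the only flow.

Suppose the machine does not halt. By Lemmas 2 and 4 the whole load of $E$ arrives at $Z$. No arc leaves $Z$, so that load is zero. Then nothing enters $G$ from another node, and by Lemma 4 all loads in $H$ vanish. The same argument applies to $H^*$.

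Suppose it halts. Choose $n$ so large that all of $2^{-n}I$ reaches the halting state. Start with $2^{-n}\lambda_I$ at $G$, halve $n$ times, and follow the orbits through $E$. Return along the reversed path in $H^*$, and pass from $G^*$ to $G$. The loads do not exceed those of the standard flow, so this is a nonzero flow. Q.E.D.

(*d*) *Proof of Theorem 4.* Keep $S$ and $S^*$. Add the arcs $h_i\to h_i^*$, a node $B$ of capacity $1$, and the arcs $G\to B\to G^*$. A flow always exists, since $\lambda_A$ can be sent through $B$.

If the machine does not halt, the load of $E$ is zero, as in (*c*). Then $B$ receives the mass $|A|$ on $A$, and its load is $\lambda_A$. By Lemma 1(ii), every optimal plan has density $0$ on the segments of the line $x=y+\delta'$ corresponding to the intervals $2^{-n}I$ of $B$. It has density $1$ on the gaps between them. The closures of these gaps are distinct components of its support, so (ii) holds.

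If the machine halts, choose $n$ as in (*c*). Give $G$ the density $2$ on $I,\dots,2^{-n}I$. From each of these intervals send half the load through $B$. Send the other half around the loop, except at $2^{-n}I$, where it goes through $E$ to the halting state. Complete the flow symmetrically in $H^*$.

This flow is a finite sum of images of uniform measures on intervals under semialgebraic maps. The plan built from it in Sec. 3 is a finite linear combination of such images. By Sec. 8(4), (i) holds, and (i) excludes (ii). Q.E.D.

**6. Approximation of the value.** By (1), $V(F)$ can be found within $\epsilon$ in time polynomial in $L/\epsilon$ and the size of $F$. Unless P = PSPACE, no method replaces $L/\epsilon$ here by its logarithm.

THEOREM 5. *It is PSPACE-hard to compute $V(F)$ within $2^{-k}$, given $k$ in unary and the full list of coefficients of $F$ in binary. The degree of $F$ is not bounded.*

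Take an automaton as in Sec. 8(3), and put $n=b+1$. Make each state a node of capacity $1$, and represent the counter value $c$ by the cell $(c/n,(c+1)/n)$. A transition becomes the arc $y=x+p/n$, with $x\in[g_1/n,(g_2+1)/n]$ and $y\in[0,1]$. Join a source to the initial state, and the target state to a sink, by the identity on $I=[0,1/n]$. Give both capacity $1$.

Apply Sec. 3, omitting step (*a*). In the coordinates of the nodes, all curves are circles whose centers and radii are multiples of $1/n$. The kernel $F$ is computed in polynomial time. If the target is reachable, a run without repeated configurations gives a flow, and $V(F)=0$.

Suppose it is not reachable. Work in the coordinates $X,Y$, and let $U$ be the set of points reachable along the curves from $(0,\delta')$. Links take whole cells to whole cells, so $U$ is a union of at most exponentially many intervals. By the claim about threads, $U$ misses the sink interval $[1,1+\delta']$. Comparing the two marginals shows that every plan gives mass at least $\delta'$ to the pairs with $X\in U$, $Y\notin U$.

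Choose $\xi\in(0,1)$, with $\log(1/\xi)$ polynomially bounded, so that the $\xi$-neighborhood of $\partial U$ has length at most $\delta'/4$. Of the pairs just considered, a mass of at least $\delta'/2$ has both coordinates outside this neighborhood. Neither the curves nor the line $X=Y$ lead out of $U$, so these pairs are at distance at least $\xi$ from all of them.

Passing to the coordinates of the nodes does not decrease distances. At distance at least $\xi$ from a circle, its polynomial $(x-c)^2+u^2-\rho^2$ has absolute value at least $\xi^2$. If there are $J$ curves, it follows that

$$V(F)\le-\tfrac12\delta'\xi^{4J+2}.$$

Polynomially many digits of $V(F)$ therefore decide reachability. Q.E.D.

**7. Related problems.** The following are not settled here.

(1) Our kernels are negatives of squares, of large degree. Nothing is claimed for generic kernels. The least degree for which Theorems 1 to 4 hold is unknown.

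(2) The plans in Theorem 4(i) are not given by one-to-one functions. Can one decide whether a polynomial kernel has a one-to-one, piecewise continuous, measure-preserving maximizer?

(3) Theorem 1 concerns a family. Is there a single polynomial kernel none of whose optimal plans has a computable distribution function?

(4) The vertices of the permutation polyhedron are easily recognized. Can one decide whether a plan with semialgebraic distribution function is an extreme point of the set of plans?

**8. Logical concepts used.** (1) A set of integers is *decidable* if an algorithm tests membership in it. Two disjoint sets are *computably separated* if some decidable set contains the first and misses the second. There is a partial computable function with values $0,1$ whose two level sets cannot be so separated [14]. Its domain is consequently undecidable.

(2) A *two-counter program* increments, decrements and tests for zero two nonnegative integers. Started on $(2^n,0)$, such a program can evaluate any given partial computable function of $n$ [15, Chap. 14]. Take one that halts in $h_i$ exactly when the function in (1) has the value $i$. Let every decrement follow a test, and let the initial state be nonhalting.

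As in [15], represent the counters by the exponents of $2$ and $3$ in one integer $m$. Increments and decrements become multiplication by $2,3,\frac12,\frac13$, and tests depend only on $m\bmod6$. Multiplying by an additional $7$ at every step leaves the counters unchanged. This gives the machine of Sec. 4(*a*). Omitting the finitely many inputs $m_0\le m_*$ does not affect inseparability.

(3) A *bounded one-counter automaton* has finitely many states and a counter $c\in\{0,\dots,b\}$. A transition from one state to another requires $g_1\le c\le g_2$ and adds an integer $p$, provided the counter stays in range. All numbers are written in binary. Deciding whether a target state with counter $0$ can be reached from the initial state with counter $0$ is PSPACE-complete [16].

(4) A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. Such sets have finitely many components, and first-order definitions preserve the class [17]. In particular, the support of a plan with semialgebraic distribution function has finitely many components. In a semialgebraic family of subsets of a bounded interval, the length depends semialgebraically on the parameters. Hence the image of Lebesgue measure on a bounded interval under a semialgebraic map has a semialgebraic distribution function.
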